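# Epistemic Uncertainty in Overparametrized Classifiers: A Dimension-Free Frequentist Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Bates showed that, in a regular model of fixed dimension, the mutual information between a test label and the parameters is governed by the inverse Fisher information and is consistently estimated by the bootstrap. We prove finite-sample, dimension-free versions of both statements for softmax classifiers with an arbitrary bounded feature map and a Gaussian prior. The number of parameters may be infinite, and we assume neither identifiability, nor a true parameter, nor uniform integrability. Under a balance condition on leverage and approximation error, the relative errors at a random test point vanish whenever the effective dimension is $o(n)$. This threshold is sharp. We also identify the contributions of training randomness and data resampling. For Fisher eigenvalues decaying as $j^{-\alpha}$, an ensemble initialized from the prior recovers the fraction $1/\alpha$ of the mutual information. For the tangent kernel of a deep ReLU network on the $m$-sphere, this fraction is $m/(m+1)$.

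## 1 Introduction

The mutual information (MI) between a label and the model parameters measures how much predictive uncertainty comes from not knowing the model [16, 13]. Computing it requires a posterior, so it is often replaced by the disagreement within an ensemble [15].

Jain and Bates [1] gave a frequentist account of this practice. Their Theorem 3.1 is the expansion
$$\mathrm I(Y_{\rm test};\theta\mid x,\mathcal D_n)=\frac1{2n}\sum_{k=1}^K\frac{\sigma_k^2}{\hat p_k(x;\theta_0)}+o_p(n^{-1}),\tag{1}$$
where $\sigma_k^2$ is the asymptotic variance of the $k$th fitted probability. Their Theorem 3.2 shows that a bootstrap estimator has the same expansion. Both results assume a fixed, identifiable, correctly specified model and uniform integrability of the predictions. In experiments, they found that ensembles reproduce the part of the bootstrap estimator due to random seeds, and that this part dominates. Their theorems do not cover these findings, since a unique maximum likelihood estimate does not depend on a seed.

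We study a setting in which both sources of randomness matter: logits that are affine in a parameter of arbitrary dimension. It includes Gaussian process classification, last-layer training and linearized networks. Our contributions are as follows.

- **A dimension-free expansion.** We prove (1), with a regularized Fisher information and an explicit error bound, assuming only bounded features and class probabilities bounded away from zero (Theorem 3.1).
- **Bootstrap validity up to the sharp threshold.** In balanced models, a bootstrap with random initialization recovers the MI when the effective dimension is $o(n)$ (Theorem 3.2). It can fail at arbitrarily small positive ratios of effective dimension to sample size (Proposition 4.2).
- **The share of training randomness.** Ensembles estimate the seed component of the bootstrap. Its share of the MI is the logarithmic derivative of the effective dimension (Corollary 3.4).

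### 1.1 Illustration

Consider one parameter direction, with a standard normal prior and Fisher information $\mu$. If the log-likelihood were quadratic, its posterior variance would be
$$\frac1{1+n\mu}=\underbrace{\frac1{(1+n\mu)^2}}_{\text{initialization}}+\underbrace{\frac{n\mu}{(1+n\mu)^2}}_{\text{resampling}}.$$
In fixed dimension the first term is eventually negligible. In an overparametrized model, many directions can have $n\mu\approx1$ at every sample size, and both terms persist. The difficulty is to justify this calculation for the cross-entropy loss, without a Gaussian approximation of the posterior or a uniform bound on the fitted logits.

## 2 Background

**Mutual information.** Let $\mathsf H$ be the Shannon entropy. For a random probability vector $P$ and a $\sigma$-field $\mathcal G$, put
$$\mathrm{MI}(P\mid\mathcal G)=\mathsf H(\mathbb E[P\mid\mathcal G])-\mathbb E[\mathsf H(P)\mid\mathcal G].$$
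This is the Bayesian epistemic uncertainty when $P$ is the prediction of a posterior draw and $\mathcal G$ is generated by the data and the test input.

**Bootstrap.** The weighted likelihood bootstrap refits a model with Dirichlet weights on the observations [22, 17]. Independent standard exponential weights give the same unpenalized fit, because normalizing them produces Dirichlet weights. We use the exponential form.

**Ensembles.** Members of an ensemble share the data and differ in their seed. Here the seed is an initialization drawn from the prior, and weight decay pulls toward it, as in randomized-prior and anchored ensembles [19, 20].

## 3 Algorithm and Theoretical Results

### 3.1 Problem Setup

The data $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d. with labels in $\{1,\dots,K\}$. The true class probabilities are $p_*(x)=\operatorname{softmax}f_*(x)$. The model is
$$\hat p(x;\theta)=\operatorname{softmax}f(x;\theta),\qquad f(x;\theta)=f(x;0)+J(x)\theta,$$
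where $J(x)$ is a linear map from $\mathcal H=\mathbb R^N$ or $\mathcal H=\ell^2$ to $\mathbb R^K$. Under the prior, the coordinates of $\theta$ are independent standard normals. Softmax is shift invariant, so we take all logits, and the range of $J(x)$, to be *centered*: their coordinates sum to zero.

Our standing assumptions are
$$\|J(x)\|_{\rm op}\le\kappa,\qquad p_{*,k}(x)\ge c_*>0\qquad\text{for all }x,k.\tag{2}$$
Constants $c,C$ depend only on $(K,\kappa,c_*)$ unless stated otherwise. Everything else may vary with $n$.

Let $W_*=\operatorname{diag}(p_*)-p_*p_*^\top$ and define
$$F=\mathbb E[J(X)^\top W_*(X)J(X)],\qquad A=\mathrm{Id}+nF.$$
Under correct specification, $F$ is the Fisher information. It may be singular. The effective dimension, leverage and approximation error are
$$d_n=\operatorname{tr}(nFA^{-1}),\qquad\lambda(x)=\operatorname{tr}\big(J(x)A^{-1}J(x)^\top\big),$$
$$a_n=\inf_{\theta\in\mathcal H}\big\{\mathbb E|f(X;\theta)-f_*(X)|^2+\|\theta\|^2/n\big\}.$$
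Our bounds are expressed through
$$\varepsilon_n=(\mathbb E\lambda(X)^2)^{1/2}+a_n.$$

We call a sequence of models **balanced** if $d_n>0$ and $\varepsilon_n=O(d_n/n)$. Since $\mathbb E\lambda(X)\asymp d_n/n$, this asks that leverage is not concentrated on rare inputs and that squared bias is at most of the order of variance. Section 4 gives examples.

Unless stated otherwise, $X_{\rm test}$ is an independent copy of $X$. We write $\mathcal F=\sigma(\mathcal D_n,X_{\rm test})$ and $\mathrm I=\mathrm I(Y_{\rm test};\theta\mid X_{\rm test},\mathcal D_n)$.

### 3.2 Asymptotics of Mutual Information

With all functions evaluated at the test input, define
$$L=\frac12\operatorname{tr}(W_*JA^{-1}J^\top)=\frac1{2n}\sum_{k=1}^K\frac{\sigma_{k,n}^2}{p_{*,k}},\qquad\sigma_{k,n}^2=\Big[W_*J\big(F+\tfrac1n\mathrm{Id}\big)^{-1}J^\top W_*\Big]_{kk}.$$
The two forms agree because $W_*\operatorname{diag}(p_*)^{-1}W_*=W_*$. Under correct specification $W_*J=\partial\hat p/\partial\theta$ at the truth, so $L$ is the leading term of (1) with a regularized inverse. Its mean is $d_n/(2n)$.

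**Theorem 3.1.** *Assume (2) and $0<\varepsilon_n\le1/2$. Then*
$$\mathbb E|\mathrm I-L|\le C\varepsilon_n^{3/2}\log(1/\varepsilon_n).$$

**Proof Sketch:** The MI is close to half the variance of $2\sqrt{\hat p}$. We subtract a linear function of the posterior score and bound the variance of the remainder by the Brascamp–Lieb inequality. The curvature of the loss has no uniform lower bound. We therefore add the test point to the sample and average over indices, so that curvature appears only in self-normalized traces. Appendix A contains all proofs.

In a balanced model, the relative error is $O\big(\sqrt{d_n/n}\,\log(n/d_n)\big)$ as $d_n/n\to0$. In a fixed, correctly specified, finite-dimensional model, the $o_p(n^{-1})$ remainder becomes $O(n^{-3/2}\log n)$ in mean.

### 3.3 A Bootstrap Estimator

An overparametrized model usually separates the data, and then the maximum likelihood estimate does not exist. We use the following version of the estimator in [1].

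> **Algorithm 1.** For $b=1,\dots,B$, independently draw weights $w_1,\dots,w_n\sim\mathrm{Exp}(1)$ and a seed $s$ from the prior. Compute
> $$\hat\theta_b=\operatorname*{argmin}_{\theta\in s+\mathcal H}\Big\{-\sum_{i=1}^nw_i\log\hat p_{Y_i}(X_i;\theta)+\tfrac12\|\theta-s\|^2\Big\}.$$
> With $P_b=\hat p(X_{\rm test};\hat\theta_b)$, return $\mathrm I_{b,B}=\mathsf H\big(\frac1B\sum_bP_b\big)-\frac1B\sum_b\mathsf H(P_b)$.

Let $P$ be the prediction of one member. Following [1], define
$$\mathrm I_b=\mathrm{MI}(P\mid\mathcal F),\qquad\mathrm I_b^{\rm seeds}=\mathbb E[\mathrm{MI}(P\mid\mathcal F,w)\mid\mathcal F],\qquad\mathrm I_b^{\rm res}=\mathrm I_b-\mathrm I_b^{\rm seeds}.$$
Let $\mathrm I^{\rm ens}$ be $\mathrm I_b$ computed with all weights equal to one. Let $\mathrm I^{\rm frozen}=\mathrm{MI}(P\mid\mathcal F,s)$ be the bootstrap estimate with a single shared seed. Finally, put
$$L^{\rm seeds}=\tfrac12\operatorname{tr}(W_*JA^{-2}J^\top),\qquad L^{\rm res}=L-L^{\rm seeds}.$$

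**Theorem 3.2.** *Assume (2) and $0<\varepsilon_n\le1/2$. Each of*
$$\mathrm I_b-L,\quad\mathrm I_b^{\rm seeds}-L^{\rm seeds},\quad\mathrm I^{\rm ens}-L^{\rm seeds},\quad\mathrm I_b^{\rm res}-L^{\rm res},\quad\mathrm I^{\rm frozen}-L^{\rm res}$$
*has mean absolute value at most $C\varepsilon_n/\sqrt{\log(1/\varepsilon_n)}$. The same holds for $\mathrm I_{b,B}-L$ with an additional term $C\varepsilon_n/\sqrt B$.*

*In particular, for a balanced sequence with $d_n=o(n)$,*
$$\frac{\mathbb E|\mathrm I_b-\mathrm I|}{\mathbb E\,\mathrm I}\to0.$$
*If also $\inf_x\lambda(x)\gtrsim d_n/n$, then $\mathrm I/\mathrm I_b\to1$ in probability.*

**Proof Sketch:** We linearize the prediction in $(s,w)$ and control the remainder by a Poincaré inequality. Observations with large logit errors need separate treatment. There are few of them, and exchangeability shows that each has bounded total influence.

For a smaller effective dimension, we obtain a polynomial rate at each individual test point.

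**Theorem 3.3.** *Assume (2) and $f_*=f(\cdot\,;\theta_0)$ with $\|\theta_0\|=O(1)$. Suppose $\lambda(X)\le\bar\lambda=O(n^{-1/2-\eta})$ almost surely, where $0<\eta\le1/2$. For every deterministic sequence of test points with $0<\lambda(x)\le\bar\lambda$ and every $0<\eta'<\eta$,*
$$\mathrm I/L=1+O_p(n^{-\eta'}),\qquad\mathrm I/\mathrm I_b=1+O_p(n^{-\eta'}).$$

### 3.4 The Share of Training Randomness

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $F$. Set $d(t)=\sum_jt\mu_j/(1+t\mu_j)$, so that $d_n=d(n)$.

**Corollary 3.4.** *For a balanced sequence satisfying (2) with $d_n=o(n)$, we have $\mathbb E|\mathrm I^{\rm ens}-\mathrm I_b^{\rm seeds}|=o(\mathbb E\,\mathrm I)$ and*
$$\frac{\mathbb E\,\mathrm I^{\rm ens}}{\mathbb E\,\mathrm I}=\gamma_n+o(1),\qquad\frac{\mathbb E\,\mathrm I_b^{\rm res}}{\mathbb E\,\mathrm I}=1-\gamma_n+o(1),\qquad\gamma_n:=\frac{n\,d'(n)}{d(n)}.$$
*If the model does not depend on $n$, then $d_n=o(n)$ is automatic. In that case $\gamma_n\to0$ if $F$ has finite rank, and $\gamma_n\to1/\alpha$ if $j^\alpha\mu_j$ has a finite positive limit for some $\alpha>1$.*

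Thus ensembles estimate the seed component, as observed in [1]. Under polynomial decay, that component has the larger limiting share exactly when $\alpha<2$. A bootstrap with a shared seed misses it and is inconsistent.

## 4 Examples

### 4.1 Finite Dimension

Every fixed, correctly specified model with $N<\infty$ and $F\ne0$ is balanced, whether or not it is identifiable. Indeed, $J(X)$ vanishes almost surely on $\ker F$, so $\varepsilon_n=O(1/n)$.

Now let $N=o(n)$, and suppose the model is correctly specified with $F\succeq(c/N)\mathrm{Id}$ and $\|\theta_0\|^2=O(N)$. Then $d_n\asymp N$ and $\varepsilon_n=O(N/n)$. The relative errors in Theorems 3.1 and 3.2 therefore vanish throughout the range $N=o(n)$.

### 4.2 Kernels of Wide Networks

Let $X$ have a continuous positive density on the sphere $\mathbb S^m$. Under the prior, let the logits be independent mean-zero Gaussian processes with a common rotation-invariant kernel, subsequently centered. Write $\nu_l$ for the eigenvalue of this kernel on spherical harmonics of degree $l$.

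**Proposition 4.1.** *Suppose all $\nu_l>0$, and $\nu_l\sim c_\pm l^{-m-\omega}$ along even and odd $l$ respectively, where $c_\pm,\omega>0$. Let $f_*$ be continuous and belong to the Sobolev space $H^{\omega/2}$. Then the model is balanced, $\mathrm I/L\to1$ and $\mathrm I/\mathrm I_b\to1$ in probability, and*
$$\mathbb E\,\mathrm I\asymp n^{-\omega/(m+\omega)},\qquad\frac{\mathbb E\,\mathrm I^{\rm ens}}{\mathbb E\,\mathrm I}\to\frac m{m+\omega},\qquad\frac{\mathbb E\,\mathrm I_b^{\rm res}}{\mathbb E\,\mathrm I_b^{\rm seeds}}\to\frac\omega m.$$

For ReLU networks with at least three layers, Bietti and Bach [4] prove these eigenvalue asymptotics with $\omega=1$ for the neural tangent kernel and $\omega=3$ for the last-layer kernel. Both kernels have nonnegative power series with infinitely many even and odd terms, so every $\nu_l$ is positive.

For the tangent kernel, the proposition covers every Lipschitz $f_*$, including those that no $\theta_0\in\mathcal H$ represents. The ensemble recovers the fraction $m/(m+1)$ of the MI.

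### 4.3 Sharpness of the Threshold

**Proposition 4.2.** *There are fixed $\kappa,c_*$ with the following property. For every $t>0$, there is a balanced, correctly specified sequence of binary models satisfying (2), with $0<\lim d_n/n\le1/t$, for which neither $\mathrm I/L$ nor $\mathrm I/\mathrm I_b$ tends to $1$ in probability. The relative errors in mean do not vanish either.*

## 5 Related Work

### 5.1 Bayesian and Frequentist Equivalence

The closest work is [1], from which we take the question and the decomposition of $\mathrm I_b$. The binary form of (1) goes back to MacKay [16], and the comparison of weighted bootstraps with posteriors to Newton and Raftery [17]. Katsevich [14] proves Bernstein–von Mises theorems for generalized linear models when the squared dimension is $o(n)$. Our proofs need no such distributional approximation. When the dimension is proportional to $n$, the bootstrap can be inaccurate [11, 10], and posterior marginals have been characterized by leave-one-out methods [23].

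### 5.2 Ensembles and Randomized Priors

Algorithm 1 combines existing ideas. Osband et al. [19] pair the bootstrap with random priors, and Pearce et al. [20] anchor members at prior draws. Nie and Ročková [18] prove contraction rates for weighted posterior modes. He et al. [12] obtain exact tangent-kernel posteriors under squared loss. Plenk et al. [21] study wide ensembles under cross-entropy loss and note that their initialization uncertainty differs from Bayesian uncertainty. Corollary 3.4 quantifies such a difference when the initialization follows the prior.

For Gaussian regression, it is known that posterior variance exceeds sampling variance by a factor depending on smoothness; see Yang et al. [24]. Our limiting share is the counterpart of that factor for a nonconjugate likelihood.

### 5.3 Proof Techniques

We use the self-concordance of the logistic loss, due to Bach [2], and leave-one-out stability in the spirit of Bousquet and Elisseeff [6]. The effective dimension is standard in kernel regression [8].

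## 6 Discussion

### 6.1 Limitations

We require affine logits, a Gaussian prior and (2). Our theorems therefore do not subsume the nonlinear fixed-dimensional models, general priors or multinomial weights of [1], and they do not describe feature learning. Seeds must follow the prior. For a fully trained wide network, this calls for the modified initialization of [12]. Outside the range of Theorem 3.3, our guarantees concern test points drawn from the input distribution.

### 6.2 Future Directions

We do not know whether the logarithmic gain in Theorem 3.2 can be made polynomial under the same assumptions. It would also be useful to treat the randomness of minibatch order.

## 7 Conclusion

For balanced softmax models with a Gaussian prior, the Fisher expansion of the MI and the validity of the bootstrap hold whenever the effective dimension is $o(n)$, and this range cannot be enlarged. The bootstrap must in general vary both the weights and the seed. The Fisher spectrum determines how much each contributes.

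## Appendix A: Proofs

### A.1 Setup and Notation

Write $\varepsilon=\varepsilon_n$. Unmarked norms of matrices and operators are Hilbert–Schmidt norms, and $\|Z\|_H^2=\operatorname{tr}(Z^\top HZ)$. Variances and covariances of vectors are summed over coordinates.

**The augmented sample.** Set $X_0=X_{\rm test}$, and give it a label $Y_0\sim p_*(X_0)$ and a weight $w_0$. We treat three schemes together: the posterior, the ensemble and the bootstrap. In the first two, all weights equal one.

In each scheme, $\theta$ denotes the draw or fit based on observations $0,\dots,n$, and $\theta^-$ the one based on $1,\dots,n$. Fits share their seed and weights. The two posteriors are $\Pi$ and $\Pi^-$. The theorems concern $\theta^-$, but under $\theta$ the indices $0,\dots,n$ are exchangeable.

For a logit vector $f$, let
$$p=\operatorname{softmax}f,\quad W=\operatorname{diag}p-pp^\top,\quad\psi=2\sqrt p,\quad S=D\psi=\operatorname{diag}(\sqrt p)(\mathrm{Id}-\mathbf 1p^\top).$$
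Then $S^\top S=W\preceq\mathrm{Id}$. The maps $p,W,S$ are bounded and Lipschitz in $f$.

A subscript $i$ means evaluation at $f_i=f(X_i;\theta)$, and $*i$ means evaluation at $f_*(X_i)$. Put $J_i=J(X_i)$, $\lambda_i=\lambda(X_i)$ and $f_0^-=f(X_0;\theta^-)$. With $y_i$ the one-hot label, define
$$r_i=y_i-p_i,\qquad e_i=y_i-p_{*i},\qquad\delta_i=f_i-f_*(X_i),\qquad\chi_i=\min(1,|\delta_i|).$$

Let $U$ be the training objective or the negative log-posterior. Its Hessian is
$$H=H(\theta)=\mathrm{Id}+\sum_{i=0}^nw_iJ_i^\top W_iJ_i.$$
The versions $U^-,H^-$ omit $i=0$. We also use
$$h_i=\operatorname{tr}(J_iH^{-1}J_i^\top)\le K\kappa^2,\qquad q_i=\operatorname{tr}(W_iJ_iH^{-1}J_i^\top),\qquad V_{ij}=J_iA^{-1}J_j^\top,$$
$$u_i=A^{-1}J_i^\top S_{*i}^\top,\qquad Z_i=H^{-1}J_i^\top S_i^\top-u_i,\qquad\Lambda_i=\lambda_i+\sum_{j=0}^nw_j\|V_{ij}\|^2.$$
Note that
$$\|u_0\|_A^2=2L,\qquad\|u_0\|^2=2L^{\rm seeds},\qquad\|u_i\|_H^2\le\|A^{-1}J_i^\top\|_H^2\le\Lambda_i.$$

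Given the inputs, every function that we differentiate depends only on the projection of $\theta$ or $s$ onto the span of the ranges of the $J_i^\top$ and $A^{-1}J_i^\top$. On the orthogonal complement, $H$ is the identity and the posterior equals the prior. Finite-dimensional inequalities therefore apply also when $\mathcal H=\ell^2$.

### A.2 Standard Inequalities

We use the following facts from [7, 3].

- **Brascamp–Lieb.** Under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$, we have $\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2U)^{-1}\nabla g]$.
- **Herbst.** If moreover $\nabla^2U\succeq\mathrm{Id}$ and $g$ is $a$-Lipschitz, then $\mathbb Ee^g\le e^{\mathbb Eg+a^2/2}$.
- **Gaussian and Laguerre Poincaré inequalities.** For independent standard Gaussian $s$ and standard exponential $w_i$, we have $\operatorname{Var}g\le\mathbb E[\|\partial_sg\|^2+\sum_iw_i|\partial_{w_i}g|^2]$.
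- **Rothaus.** With $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$, we have $\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\mathbb Eg)^2)+2\operatorname{Var}g$.

**Curvature.** We have $z^\top Wz=\min_a\sum_kp_k(z_k-a)^2$. Shifting $f$ by $v$ changes each $p_k$ by a factor of at most $e^{2|v|}$. Hence
$$e^{-2|v|}W(f)\preceq W(f+v)\preceq e^{2|v|}W(f).\tag{3}$$
On centered vectors, $W_*\succeq c_*\mathrm{Id}$. With $\rho(t)=\min(t,t^2)$, it follows that
$$W_i\succeq c_*e^{-2|\delta_i|}\mathrm{Id}\ \text{ on centered vectors},\qquad\langle p_i-p_{*i},\delta_i\rangle\ge c\rho(|\delta_i|).\tag{4}$$
Integrating (3) along a segment and using $\int_0^1e^{-at}dt\ge1/(1+a)$ gives
$$\langle\nabla U(\vartheta+\Delta)-\nabla U(\vartheta),\Delta\rangle\ge\frac{\|\Delta\|_{H(\vartheta)}^2}{1+2\max_i|J_i\Delta|}.\tag{5}$$
The same holds for $U^-$ and $H^-$.

**Leverage.** Cauchy–Schwarz and $c_*n\,\mathbb E[J^\top J]\preceq A$ give
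$$\|V_{ij}\|^2\le\lambda_i\lambda_j,\qquad n\,\mathbb E[\|V_{01}\|^2\mid X_0]\le\lambda_0/c_*.\tag{6}$$
Since $\lambda\le K\kappa^2$, the sum $\sum_{j\ge1}w_j\|V_{0j}\|^2$ has, given $X_0$, mean at most $C\lambda_0$ and variance at most $C\lambda_0^2$. The term $j=0$ is at most $Cw_0\lambda_0$. Thus
$$\mathbb E[(1+w_0)\Lambda_0^2]\le C\varepsilon^2.\tag{7}$$

Suppose that $\xi_1,\dots,\xi_n$ are i.i.d. given $X_0$, with $0\le\xi_i\le2\|V_{0i}\|^2$. Their sum has conditional variance at most $4n\lambda_0\mathbb E[\lambda_1\|V_{01}\|^2\mid X_0]$. By Cauchy–Schwarz and (6) with the indices swapped,
$$\mathbb E\Big|\sum_i(\xi_i-\mathbb E[\xi_i\mid X_0])\Big|\le C(\mathbb E\lambda_0)^{1/2}(\mathbb E\lambda_1^2)^{1/2}\le C\varepsilon^{3/2}.\tag{8}$$

### A.3 Four Lemmas

**Lemma A.1 (Deleting the test point).**

(a) *For the posterior, every nonnegative function $g$ of $(\theta,X_0,\mathcal D_n)$ satisfies $\mathbb E\,\Pi^-g\le c_*^{-1}\mathbb E\,\Pi g$. Moreover, $\mathbb E|\Pi f_0-\Pi^-f_0|\le C\,\mathbb Eh_0$.*

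(b) *For the fits, $\mathbb E[w_0|f_0-f_0^-|]\le C\,\mathbb E[w_0h_0]$. On $\{w_0\le1\}$, we have $|\psi(f_0)-\psi(f_0^-)|^2\le Cq_0h_0$.*

*Proof.* (a) The measure $\Pi^-$ is a mixture of the $K$ posteriors obtained from the possible values of $Y_0$. Each value has true probability at least $c_*$. This proves the first claim.

Let $g=\hat p_{Y_0}(X_0;\theta)$ and $d\Pi_t\propto g^t\,d\Pi^-$ for $0\le t\le1$. The function $\log g$ is $\sqrt2$-Lipschitz in $f_0$. With $h^-=\operatorname{tr}(J_0(H^-)^{-1}J_0^\top)$, Brascamp–Lieb gives
$$\Big|\frac d{dt}\Pi_tf_0\Big|\le\sqrt2\operatorname{Var}_{\Pi_t}f_0\le\sqrt2\,\Pi_th^-.$$
Jensen and Herbst give $\Pi^-(g^t)\ge\exp(t\,\Pi^-\log g)\ge e^{-\kappa^2}(\Pi^-g)^t$. Since $a^t\le1+a$, it follows that $\Pi_t\le e^{\kappa^2}(\Pi^-+\Pi)$. Also $H\preceq(1+\kappa^2)H^-$, so $h^-\le Ch_0$. Integrate over $t$ and apply the first claim.

(b) Let $\Delta=\theta-\theta^-$, and now evaluate $H^-$ and $h^-$ at $\theta^-$. Stationarity gives
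$$\nabla U^-(\theta)-\nabla U^-(\theta^-)=w_0J_0^\top r_0.$$
Strong convexity yields $\|\Delta\|\le\sqrt2\kappa w_0$. Then (5) yields
$$\|\Delta\|_{H^-}\le Cw_0(1+w_0)\sqrt{h^-},\qquad|J_0\Delta|\le Cw_0(1+w_0)h^-.$$
On $\{w_0\le1\}$, all logits move by at most $C$. By (3), $H(\theta)$ and $H^-(\theta^-)$ are then comparable up to constants, and
$$|\psi(f_0)-\psi(f_0^-)|^2\le C|S_0J_0\Delta|^2\le Cq_0\|\Delta\|_H^2\le Cq_0h_0.$$
Finally, $h^-$ is independent of $w_0$, so
$$\mathbb E[w_0|J_0\Delta|]\le C\,\mathbb Eh^-\le C\,\mathbb E[w_0\mathbf 1_{w_0\le1}h^-]\le C\,\mathbb E[w_0h_0].\qquad\square$$

**Lemma A.2 (Risk).** *In all three schemes,*
$$\mathbb E[w_0\rho(|\delta_0|)]+\mathbb E[w_0h_0]+\mathbb E|p(f_0^-)-p_{*0}|^2\le C\varepsilon.$$

*Proof.* Put $\mathcal R=\mathbb E[w_0\rho(|\delta_0|)]$. Expanding the positive semidefinite operator $\Omega=(H^{-1}-A^{-1})H(H^{-1}-A^{-1})$ shows that
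$$\mathrm{Id}-H^{-1}\preceq(\mathrm{Id}-A^{-1})^2+A^{-1}(H-\mathrm{Id})A^{-1}.$$
Taking traces,
$$\sum_iw_iq_i=\operatorname{tr}(\mathrm{Id}-H^{-1})\le d_n+\sum_iw_i\lambda_i.$$
Since $d_n\le n\varepsilon$, exchangeability gives $\mathbb E[w_0q_0]\le2\varepsilon$. Splitting according to whether $|\delta_0|\le M$ and using (4), we obtain for every $M\ge1$
$$\mathbb E[w_0h_0]\le Ce^{2M}\varepsilon+C\mathcal R/M.\tag{9}$$

Fix $\theta^\circ\in\mathcal H$ and let $b_i=f(X_i;\theta^\circ)-f_*(X_i)$. Choose $\theta^\circ$ so that $\mathbb E|b_0|^2+\|\theta^\circ\|^2/n\le2\varepsilon$.

For a fit, $\beta:=\theta-s=\sum_iw_iJ_i^\top r_i$. Therefore
$$-\sum_iw_i\langle r_i,\delta_i-b_i\rangle=-\|\beta\|^2+\langle\beta,\theta^\circ\rangle-\langle\beta,s\rangle\le\tfrac14\|\theta^\circ\|^2-\langle\beta,s\rangle.$$
As $\partial_s\beta=H^{-1}-\mathrm{Id}$, Gaussian integration by parts gives $-\mathbb E\langle\beta,s\rangle=\mathbb E\sum_iw_iq_i\le2(n+1)\varepsilon$.

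For the posterior, $\Pi\nabla U=0$ gives $\Pi\theta=\sum_iJ_i^\top\Pi r_i$. Hence
$$-\sum_i\langle\Pi r_i,\Pi\delta_i-b_i\rangle\le\tfrac14\|\theta^\circ\|^2.$$
Moving $\Pi$ outside each inner product adds $\operatorname{Cov}_\Pi(p_i,f_i)\le\operatorname{Var}_\Pi f_i\le\Pi h_i$.

These formulas for $\beta$ and $\Pi\theta$ also show that $\mathcal R<\infty$. In every scheme, we have obtained
$$\mathbb E[w_0\langle p_0-p_{*0}-e_0,\delta_0-b_0\rangle]\le C\varepsilon+\mathbb E[w_0h_0].$$
The vector $e_0$ has mean zero given $X_0$, $\mathcal D_n$, the weights and the seed. In the term containing $e_0$, we may therefore replace $\delta_0-b_0$ by $f_0-f_0^-$ for a fit, or by $\Pi f_0-\Pi^-f_0$ for the posterior. By Lemma A.1, this term is at most $C\,\mathbb E[w_0h_0]$ in absolute value.

Since $|p_0-p_{*0}|^2\le C\rho(|\delta_0|)$, Cauchy–Schwarz and (4) now give
$$c\mathcal R\le C\sqrt{\mathcal R\varepsilon}+C\varepsilon+C\,\mathbb E[w_0h_0].$$
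Insert (9) with a sufficiently large constant $M$. This gives $\mathcal R\le C\varepsilon$, and then $\mathbb E[w_0h_0]\le C\varepsilon$.

The last claim follows from Lemma A.1(a) for the posterior. For a fit, multiply
$$|p(f_0^-)-p_{*0}|^2\le C\rho(|\delta_0|)+C|f_0-f_0^-|$$
by $w_0$, which is independent of the left side, and apply Lemma A.1(b). $\square$

Both $\chi_0$ and $h_0$ are bounded. Thus (7), Lemma A.2 and Cauchy–Schwarz imply
$$\mathbb E[w_0\Lambda_0(\chi_0+h_0)]\le C\varepsilon^{3/2}.\tag{10}$$

**Lemma A.3 (Inverse Hessian).** *In all three schemes,*
$$\mathbb E[w_0\|Z_0\|_H^2]+\mathbb E[w_0q_0h_0]\le C\varepsilon^{3/2}.$$

*Proof.* Write
$$Z_i=(H^{-1}-A^{-1})J_i^\top S_i^\top+A^{-1}J_i^\top(S_i-S_{*i})^\top.$$
The second term has squared $H$-norm at most $C\Lambda_i\chi_i^2$, which (10) controls. For the first term,
$$\sum_iw_i\|(H^{-1}-A^{-1})J_i^\top S_i^\top\|_H^2=\operatorname{tr}((H-\mathrm{Id})\Omega)\le\operatorname{tr}(H\Omega)=\|A^{-1/2}(H-A)A^{-1/2}\|^2.$$
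This step uses no lower bound on the $W_i$. Now decompose
$$H-A=\sum_iw_iJ_i^\top(W_i-W_{*i})J_i+\sum_i(w_iJ_i^\top W_{*i}J_i-F)+F,$$
and multiply on both sides by $A^{-1/2}$. The last term then has norm at most $d_n/n\le\varepsilon$. The middle term is a sum of independent centered operators, with expected squared norm at most $2(n+1)\mathbb E\lambda_0^2$. The first term has squared norm at most
$$C\sum_{i,j}w_iw_j\chi_i\chi_j\|V_{ij}\|^2\le C\sum_iw_i\chi_i^2\Lambda_i.$$
Take expectations, divide by $n+1$ and apply (10). This proves the first bound.

The second follows from $q_0=\|Z_0+u_0\|_H^2\le2\|Z_0\|_H^2+2\Lambda_0$, the bound $h_0\le C$, and (10). $\square$

**Lemma A.4 (Entropy and variance).** *Let $P$ be a random probability vector, let $\Psi=2\sqrt P$, and write $\Psi-\mathbb E[\Psi\mid\mathcal G]=\ell+R$. Put*
$$D=\big|\mathrm{MI}(P\mid\mathcal G)-\tfrac12\operatorname{Var}(\Psi\mid\mathcal G)\big|,\qquad E=\{\min_k\mathbb E[\Psi_k\mid\mathcal G]\ge\sqrt{c_*}\}.$$

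(a) *On $E$, we have $D\le C\,\mathbb E[|\ell|^3+|R|^2\mid\mathcal G]$.*

(b) *Suppose $\mathbb E|P-p_{*0}|^2\le C\varepsilon$, $\mathbb E|\ell|^4\le C\varepsilon^2$ and $\mathbb E|R|^2\le C\zeta$, where $\varepsilon^{3/2}\le\zeta\le\varepsilon$. Then $\mathbb ED\le C\zeta(1+\log(\varepsilon/\zeta))$.*

*Proof.* Condition on $\mathcal G$, so that $\mathrm{MI}=\sum_k\operatorname{Ent}(P_k)$. Let $g=\sqrt{P_k}\in[0,1]$ have mean $\mu$ and variance $v$.

(a) For $\mu\ge\sqrt{c_*}/2$, Taylor expansion gives
$$\mathbb E[g^2\log g^2]=\mu^2\log\mu^2+v(\log\mu^2+3)+O(\mathbb E|g-\mu|^3).$$
The remainder bound remains valid near $g=0$, because there $|g-\mu|$ is bounded below and all terms are bounded. Also,
$$(\mu^2+v)\log(\mu^2+v)=\mu^2\log\mu^2+v(\log\mu^2+1)+O(v^2).$$
Thus $|\operatorname{Ent}(g^2)-2v|\le C\,\mathbb E|g-\mu|^3$. Since $|\ell+R|\le4$, comparing $|R|$ with $|\ell|$ shows that $|\ell+R|^3\le8|\ell|^3+16|R|^2$. Sum over $k$.

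(b) Markov's inequality gives $\mathbb P(E^c)\le C\varepsilon$. Hence
$$\mathbb E[v\mathbf 1_{E^c}]\le C\big(\mathbb E|\ell|^4\,\mathbb P(E^c)\big)^{1/2}+C\,\mathbb E|R|^2\le C\zeta.$$
By Rothaus's inequality and $|g-\mu|\le1$, every $t\in(0,1]$ satisfies
$$0\le\operatorname{Ent}(g^2)\le2v+v\log(1/v)\le2v+v\log(1/t)+t.$$
Use this on $E^c$ with $t=\zeta/\varepsilon$, and use (a) on $E$. $\square$

### A.4 Proof of Theorem 3.1

Condition on $\mathcal F$ and work under $\Pi^-$. Let $\Psi=\psi(f_0)$ and $\ell=u_0^\top\nabla U^-$. Integration by parts gives
$$\Pi^-\ell=0,\qquad\operatorname{Var}\ell=\Pi^-\|u_0\|_{H^-}^2,\qquad\operatorname{Cov}(\Psi,\ell)=\Pi^-\operatorname{tr}(S_0J_0u_0).$$
For a fixed direction $v$, it also gives
$$\Pi^-(\partial_vU^-)^{2k}=(2k-1)\,\Pi^-\big[(\partial_vU^-)^{2k-2}\,v^\top H^-v\big].\tag{11}$$
In particular, $\Pi^-|\ell|^4\le C\Lambda_0^2$.

The gradient of $\Psi-\ell$ is
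$$J_0^\top S_0^\top-H^-u_0=HZ_0+J_0^\top W_0J_0u_0.$$
Since $(H^-)^{-1}\preceq(1+\kappa^2)H^{-1}$, Brascamp–Lieb yields
$$\operatorname{Var}(\Psi-\ell)\le C\,\Pi^-(\|Z_0\|_H^2+\lambda_0^2).$$
As a function of $\theta$, the integrand does not involve $Y_0$. By Lemmas A.1(a) and A.3, the expectation is at most $C\varepsilon^{3/2}$. Lemmas A.2 and A.4(b), with $\zeta=\varepsilon^{3/2}$, then give
$$\mathbb E\big|\mathrm I-\tfrac12\operatorname{Var}\Psi\big|\le C\varepsilon^{3/2}\log(1/\varepsilon).$$

It remains to evaluate
$$\operatorname{Var}\Psi=2\operatorname{Cov}(\Psi,\ell)-\operatorname{Var}\ell+\operatorname{Var}(\Psi-\ell).$$
The covariance differs from $2L$ by at most $C\lambda_0\Pi^-\chi_0$. This has mean $O(\varepsilon^{3/2})$ by Lemma A.1(a) and (10). Next,
$$\operatorname{Var}\ell=\|u_0\|^2+\sum_{i\ge1}\|S_{*i}J_iu_0\|^2+O\Big(\sum_{i\ge1}\|V_{0i}\|^2\,\Pi^-\chi_i\Big).$$
Integrating over $X_0$ with (6), the error term has mean at most $C\,\mathbb E[\lambda_1\Pi^-\chi_1]\le C\varepsilon^{3/2}$. Given $X_0$, the other terms have total mean $\|u_0\|_A^2=2L$, and (8) bounds their fluctuation. Thus $\mathbb E|\operatorname{Var}\Psi-2L|\le C\varepsilon^{3/2}$. $\square$

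### A.5 Proof of Theorem 3.2

**Linearization.** Define
$$\ell=u_0^\top s+\sum_{i\ge1}(w_i-1)u_0^\top J_i^\top e_i,\qquad G=\psi(f_0)-\ell,\qquad G^-=\psi(f_0^-)-\ell.$$
Implicit differentiation gives $\partial_s\theta=H^{-1}$ and $\partial_{w_i}\theta=H^{-1}J_i^\top r_i$. Hence $\partial_sG=Z_0^\top$ and, for $i\ge1$,
$$\partial_{w_i}G=S_0J_0H^{-1}J_i^\top r_i-u_0^\top J_i^\top e_i=Z_0^\top J_i^\top r_i+u_0^\top J_i^\top(r_i-e_i).$$

Fix $M\ge1$. When $|\delta_i|\le M$, use the second form, (4) and $|r_i-e_i|\le C\chi_i$. Otherwise $\chi_i=1$, and we use the first form. In both cases,
$$|\partial_{w_i}G|^2\le Ce^{2M}\|S_iJ_iZ_0\|^2+C\chi_i^2\|V_{0i}\|^2+C\mathbf 1_{|\delta_i|>M}\|S_0J_0H^{-1}J_i^\top\|^2.$$
Multiply by $w_0w_i$, sum over $i\ge1$ and take expectations.

The first term contributes at most $Ce^{2M}\mathbb E[w_0\|Z_0\|_H^2]$. In the other two terms, exchange the indices $0$ and $i$. The second then contributes at most $C\,\mathbb E[w_0\chi_0^2\Lambda_0]$. The third contributes
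$$C\,\mathbb E\Big[w_0\mathbf 1_{|\delta_0|>M}\sum_{i\ge1}w_i\|S_iJ_iH^{-1}J_0^\top\|^2\Big]\le C\,\mathbb E[w_0\mathbf 1_{|\delta_0|>M}h_0]\le C\varepsilon/M,$$
by Lemma A.2. The Poincaré inequality, Lemma A.3 and (10) now give
$$\mathbb E[w_0\operatorname{Var}(G\mid\mathcal F,Y_0,w_0)]\le Ce^{2M}\varepsilon^{3/2}+C\varepsilon/M.$$
Choose $M=1+\frac18\log(1/\varepsilon)$ and $\zeta=\varepsilon/M$. Then $\varepsilon^{3/2}\le\zeta\le\varepsilon$, and the right side is at most $C\zeta$.

**Removing the test point.** Given $\mathcal F$, the vector $G^-$ is independent of $(Y_0,w_0)$. So
$$\operatorname{Var}(G^-\mid\mathcal F)\le2\operatorname{Var}(G\mid\mathcal F,Y_0,w_0)+2\,\mathbb E[|G-G^-|^2\mid\mathcal F,Y_0,w_0].$$
Multiply by $w_0\mathbf 1_{w_0\le1}$ and take expectations. Lemmas A.1(b) and A.3 give
$$\mathbb E\operatorname{Var}(G^-\mid\mathcal F)\le C\zeta.\tag{12}$$
For the ensemble, the same proof applies without the weight derivatives.

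**Passing to the MI.** Let $\mathcal G$ be $\mathcal F$, $\sigma(\mathcal F,w)$ or $\sigma(\mathcal F,s)$, and put $\ell_{\mathcal G}=\ell-\mathbb E[\ell\mid\mathcal G]$. By the law of total variance, (12) holds with $\mathcal G$ in place of $\mathcal F$. Independence of the summands of $\ell$, together with (7) for unit weights, gives $\mathbb E|\ell_{\mathcal G}|^4\le C\varepsilon^2$. Lemmas A.2 and A.4(b), followed by Cauchy–Schwarz, yield
$$\mathbb E\big|\mathrm{MI}(P\mid\mathcal G)-\tfrac12\operatorname{Var}(\ell\mid\mathcal G)\big|\le C\zeta(1+\log M)+C\sqrt{\varepsilon\zeta}\le C\varepsilon/\sqrt M.\tag{13}$$

The seed part of $\ell$ has conditional variance $\|u_0\|^2=2L^{\rm seeds}$. The weight part has conditional variance $\sum_{i\ge1}|u_0^\top J_i^\top e_i|^2$. Given $X_0$, this sum has mean $n\operatorname{tr}(u_0^\top Fu_0)=2L^{\rm res}$, and (8) bounds its fluctuation.

This proves the claims for $\mathrm I_b$, $\mathrm I^{\rm ens}$ and $\mathrm I^{\rm frozen}$. Averaging over $w$ gives the claim for $\mathrm I_b^{\rm seeds}$, and subtraction gives the claim for $\mathrm I_b^{\rm res}$.

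**Finite ensembles.** Let $\mathcal G$ be generated by $\mathcal F$ and all $B$ draws, and let $P$ be the prediction of a uniformly chosen member. The derivation of (13) is unchanged. Now $\operatorname{Var}(\ell\mid\mathcal G)$ is an empirical variance. By the fourth moment bound, it differs from $\operatorname{Var}(\ell\mid\mathcal F)$ by at most $C\varepsilon/\sqrt B$ in mean.

The last assertions of the theorem follow from Theorem 3.1, $\mathbb EL=d_n/(2n)$ and $L\ge c_*\lambda_0/2$. $\square$

### A.6 Proof of Theorem 3.3

Here $X_0=x$ is deterministic. All fits, posteriors, Hessians and sums use only the observations $1,\dots,n$, and we drop the superscript $-$. Write $\xi\prec a$ if $\mathbb P(|\xi|>n^ta)=O(n^{-k})$ for all $t,k>0$. This holds whenever $\|\xi\|_{L^k}\le C_ka$ for every $k$.

Let $H_*=\mathrm{Id}+\sum_iw_iJ_i^\top W_{*i}J_i$. For independent centered variables in a Hilbert space, the Marcinkiewicz–Zygmund inequality gives $\|\sum_i\xi_i\|_{L^k}\le C_k\sqrt n\max_i\|\xi_i\|_{L^k}$ for $k\ge2$. Thus
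$$\|A^{-1/2}(H_*-A)A^{-1/2}\|\prec\sqrt n\,\bar\lambda\lesssim n^{-\eta},\qquad\Big\|\sum_iw_iJ_i^\top e_i\Big\|_{A^{-1}}\prec\sqrt{n\bar\lambda}.\tag{14}$$
In particular, $\mathrm{Id}+\sum_iw_iJ_i^\top J_i\preceq CA$ outside an event of probability $O(n^{-k})$ for every $k$.

Put $z=s$ for the bootstrap and $z=\nabla U(\theta)$ for the posterior. In both cases, $\theta$ minimizes the objective of Algorithm 1 with anchor $z$. By Gaussianity or by (11), $\langle v,z\rangle$ has conditional $L^k$ norm at most $C_k\|v\|_A$, outside the same event.

Let $\theta_1=\theta_0+A^{-1}(z-\theta_0)$. The preceding bound gives
$$\max_{0\le i\le n}|J_i(\theta_1-\theta_0)|\prec\sqrt{\bar\lambda}.$$
The gradient of the anchored objective at $\theta_1$ is
$$(\mathrm{Id}-A^{-1})(\theta_0-z)-\sum_iw_iJ_i^\top e_i+\sum_iw_iJ_i^\top(\hat p(X_i;\theta_1)-p_{*i}).$$
Each term has $A^{-1}$-norm $\prec\sqrt{n\bar\lambda}$:

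- For the first, apply the moment bound on $z$ in an eigenbasis of $A$, and use $\operatorname{tr}(\mathrm{Id}-A^{-1})^2\le d_n\le n\bar\lambda$.
- For the second, use (14).
- For the third, the norm is at most $C(\sum_iw_i|J_i(\theta_1-\theta_0)|^2)^{1/2}$.

Let $T=\sqrt{\bar\lambda}\,\|\theta-\theta_1\|_A$, which bounds every $|J_i(\theta-\theta_1)|$. By (3) and (14), $H(\theta_1)\succeq cA$ outside a negligible event. Then (5) gives $T/(1+T)\prec\sqrt n\,\bar\lambda$. Since $\sqrt{\bar\lambda}\lesssim n^{-\eta}$, we conclude that
$$\max_{0\le i\le n}|\delta_i|\prec n^{-\eta},\qquad\|A^{-1/2}HA^{-1/2}-\mathrm{Id}\|_{\rm op}\prec n^{-\eta}.\tag{15}$$
Consequently,
$$\|Z_0\|_H^2+\sum_iw_i\chi_i^2\|V_{0i}\|^2\prec n^{-2\eta}\lambda(x).$$

Take $\ell$ as in Section A.4 or A.5, and $\Psi=\psi(f_0)$. When all $|\delta_i|\le1$, the left side of the last display bounds, up to a constant, the Brascamp–Lieb or Poincaré integrand for $\Psi-\ell$. These integrands are always at most $\lambda(x)$ times a polynomial in $n$ and $\sum_iw_i$, because $\|J(x)\|^2\le(1+n\kappa^2)\lambda(x)$. The exceptional events are therefore negligible in expectation, and
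$$\mathbb E\operatorname{Var}(\Psi-\ell\mid\mathcal D_n)=O(n^{-2\eta'}\lambda(x)).$$

Next, $\operatorname{Var}(\ell\mid\mathcal D_n)=2L+O_p(n^{-\eta'}\lambda(x))$. For the posterior, this follows from (15). For the bootstrap, the sum $\sum_i|u_0^\top J_i^\top e_i|^2$ has variance at most $C\bar\lambda\lambda(x)^2$ by (6).

Finally, $\mathbb E|\ell|^4\le C\lambda(x)^2$ by the calculation behind (7), and the event $E$ of Lemma A.4 has probability tending to one by (15). Lemma A.4(a) shows that both $\mathrm I$ and $\mathrm I_b$ equal $L+O_p(n^{-\eta'}\lambda(x))$. Divide by $L\ge c_*\lambda(x)/2$. $\square$

### A.7 Proof of Corollary 3.4

We have $2\,\mathbb EL^{\rm seeds}=\operatorname{tr}(FA^{-2})=d'(n)$ and $2\,\mathbb EL=d(n)/n$. The first claims follow from Theorems 3.1 and 3.2.

For a fixed model, $\sum_j\mu_j<\infty$, so $d(n)/n\to0$ by dominated convergence. If $F$ has finite rank, then $nd'(n)\to0$ while $d(n)$ tends to the rank.

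If $\mu_j\sim aj^{-\alpha}$, a Riemann sum gives
$$d(t)\sim(at)^{1/\alpha}\int_0^\infty\frac{du}{1+u^\alpha}.$$
Since $d$ is concave, every $h\in(0,1)$ satisfies
$$\frac{d((1+h)n)-d(n)}{h\,d(n)}\le\gamma_n\le\frac{d(n)-d((1-h)n)}{h\,d(n)}.$$
Let $n\to\infty$ and then $h\to0$ to obtain $\gamma_n\to1/\alpha$. $\square$

### A.8 Proof of Proposition 4.1

Constants here may depend on the fixed model.

**Balance.** The operator $F$ is comparable to $\int J^\top J\,d\sigma$, where $\sigma$ is the uniform measure. Let $N_l\asymp(1+l)^{m-1}$ be the number of harmonics of degree $l$. The addition formula gives, uniformly in $x$,
$$\lambda(x)\asymp\sum_l\frac{N_l\nu_l}{1+n\nu_l}\asymp n^{-\omega/(m+\omega)}.$$
Hence $d_n/n$ has the same order.

Let $f_{*,l}$ be the degree-$l$ component of $f_*$. Minimizing degree by degree, and using $(1+t)^{-1}\le t^{-\omega/(m+\omega)}$, we obtain
$$a_n\le C\sum_l\frac{\|f_{*,l}\|_{L^2}^2}{1+n\nu_l}\le Cn^{-\omega/(m+\omega)}\|f_*\|_{H^{\omega/2}}^2.$$
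So the model is balanced, and the ratio statements follow from Theorems 3.1 and 3.2.

**Spectrum.** By Corollary 3.4, it remains to show that $j^{(m+\omega)/m}\mu_j$ has a finite positive limit. We use Weyl's law [9, 5]: for a positive elliptic classical pseudodifferential operator of order $-k<0$ on a Hermitian vector bundle over a closed $m$-manifold, the $j$th eigenvalue times $j^{k/m}$ has a finite positive limit.

The nonzero $\mu_j$ are the eigenvalues of $Q^{1/2}TQ^{1/2}$, or equivalently of $T^{1/2}QT^{1/2}$. Here $T$ is the kernel operator on functions with centered values, and $Q$ is multiplication by the input density times $W_*$. Let
$$T_0=(c_+P_++c_-P_-)(1-\Delta_{\mathbb S^m})^{-(m+\omega)/2},$$
where $P_\pm$ project onto even and odd functions.

Regard a function on the sphere as a section of the bundle over projective space whose fiber records its values at $x$ and $-x$. Then $P_\pm$ and $Q$ are bundle maps. So Weyl's law applies to $Q^{1/2}T_0Q^{1/2}$ when $Q$ is smooth.

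For any $h\in(0,1)$, the operator $T$ lies between $(1\pm h)T_0$ after a finite-rank change. The continuous $Q$ lies between $(1\pm h)Q_h$ for some smooth positive $Q_h$. By the min–max principle, the upper and lower limits of $j^{(m+\omega)/m}\mu_j$ are finite and positive, with ratio at most $(1+h)^2/(1-h)^2$. Let $h\to0$. $\square$

### A.9 Proof of Proposition 4.2

Let $X$ be uniform on $\{1,\dots,N\}$, with $n/N\to t$. Let the probability of class 1 be $g(\sqrt\tau\,\theta_x)$, where $g(T)=e^T/(2+e^T)$, and take $\theta_0=0$. The small constant $\tau$ will be chosen independently of $t$.

Put $r=1-g(0)=2/3$ and $v=g'(0)=2/9$. Then $a_n=0$, the leverage is constant, and
$$d_n/n\to\frac{\tau v}{1+t\tau v}\in(0,1/t].$$
In particular, the sequence is balanced.

Both $\mathrm I$ and $\mathrm I_b$ are fixed functions of the label counts at the test input. These counts converge to independent Poisson variables, so every pair of counts has a positive limiting probability.

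**The expansion fails.** With no observations at the test input, $\mathrm I$ is a positive constant. With $k$ observations of each label, $\mathrm I\to0$ as $k\to\infty$. Thus $\mathrm I$ takes two distinct fixed values with probabilities bounded below, whereas $L$ is deterministic.

**The bootstrap fails.** Suppose there is exactly one observation at the test input, with label 1. Let $T=\sqrt\tau\,\theta_x$. Its posterior density relative to $\mathcal N(0,\tau)$ is proportional to
$$g(T)/g(0)=1+rT+\tfrac12(r^2-v)T^2+O(|T|^3).$$
The bootstrap fit satisfies
$$T=\sqrt\tau\,s+\tau w(1-g(T))=\sqrt\tau\,s(1-\tau wv)+\tau wr+O(\tau^2),$$
with the remainder bounded in every $L^k$. In both cases,
$$\mathbb ET=\tau r+O(\tau^2),\quad\mathbb ET^3=3r\tau^2+O(\tau^{5/2}),\quad\mathbb ET^4=3\tau^2+O(\tau^{5/2}),\quad\mathbb E|T|^5=O(\tau^{5/2}).$$
The second moments differ. Up to $O(\tau^{5/2})$, they are $\tau+(r^2-v)\tau^2$ for the posterior and $\tau+2(r^2-v)\tau^2$ for the bootstrap.

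Expand $\mathsf H(\mathbb Eg(T))-\mathbb E\mathsf H(g(T))$ in the moments of $T$, where $\mathsf H$ is now the binary entropy. Both $g$ and $\mathsf H\circ g$ have bounded derivatives of every order. The linear coefficient of $\mathbb ET$ is zero, and that of $\mathbb ET^2$ is $v/2$. Therefore
$$\mathrm I_b-\mathrm I=\tfrac v2(r^2-v)\tau^2+O(\tau^{5/2})=\tfrac2{81}\tau^2+O(\tau^{5/2}).$$
For a small fixed $\tau$, this is a positive constant on an event whose probability is bounded below. Since $\mathrm I$, $\mathrm I_b$ and $L$ are bounded, all the stated failures follow. $\square$
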